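\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{How Far Can an Energy Level Set Be Expanded? A Cube-Root Bound for Nondegenerate Lossless Power Systems with Uncertain Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expansion methods enlarge an energy estimate of the transient stability region by taking credit for the energy that damping will remove. We ask how much credit can be taken when the damping ratio of each machine varies independently in time within an interval $[a,b]$. The model is a lossless, fully coupled network of $n\ge2$ machines and an infinite bus. We impose nondegeneracy conditions, chiefly that the closest unstable equilibrium is a unique mountain pass and that no undamped motion at its energy leaves a machine at rest. Let $\kappa=(a/b)^{1/3}$. For fixed $b$ and small $a$, we prove that a state which is stable for all such dampings exceeds that energy by at most $C\kappa\log(1/\kappa)$. The exponent is sharp. If a fault-on trajectory crosses the critical level on a Diophantine invariant torus with nondegenerate turning points, the attainable gain in critical clearing time is $a^{1/3+o(1)}$, and the shortest expansion horizon that attains this exponent is $a^{-2/3+o(1)}$. For every $n\ge2$, a family of networks of positive measure satisfies the conditions and has such tori.
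\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{D}{irect} methods decide whether a power system recovers from a fault by comparing its post-fault energy with a critical value. Their long-standing weakness is conservativeness. This paper asks how much of it can be removed by any method when the damping is not known exactly.

The global estimate uses the energy of the closest unstable equilibrium point (UEP) \cite{closest}. It is safe for every positive damping. Local estimates, such as the potential energy boundary surface (PEBS) method \cite{pebs} and the boundary of stability region based controlling UEP (BCU) method \cite{bcu}, use a higher level that depends on the fault. They guard only one part of the stability boundary.

A second line of work keeps the level and moves the level set by the backward flow. It goes back to trajectory reversing \cite{genesio} and to the constructive method of Chiang and Thorp \cite{constructive}. Yang, Liu, Wei and Wang \cite{yang} described the limit of the expanded sets, extended the method to local estimates, and used it to improve estimates of the critical clearing time (CCT). In a lossless network the undamped flow conserves energy, so the entire gain of such an expansion comes from damping. Yet the damping coefficient of the classical model stands for damper windings, controllers and loads. It is poorly known and need not be constant during a swing.

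Several works address related questions. Lyapunov function families can use a known damping to pass the closest-UEP estimate \cite{vu}. Sufficient conditions are available for uncertain parameters \cite{bretas}, for uncertain injections \cite{aolaritei}, and for large load steps \cite{chertkov}. Robust stability regions have a general description by a Zubov equation \cite{camilli}, and simulations of forced oscillators show that time-varying dissipation can change basins substantially \cite{wright}. To our knowledge, no earlier result determines the order of the margin that is available beyond the closest UEP.

For damping ratios in $[a,b]$, an expansion over a fixed horizon can guarantee a gain of only $O(a)$. We show that the correct scale is a cube root. Our contributions are the following.
\begin{enumerate}
\item For lossless, fully coupled networks with an infinite bus that satisfy Assumptions \ref{as:well} and \ref{as:nd}, and for small $a$, no robustly stable state exceeds the closest-UEP energy by more than $C\kappa\log(1/\kappa)$, where $\kappa=(a/b)^{1/3}$. The bound concerns the true robust stability region, so it limits every assessment method, including simulation.
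\item Near a Diophantine torus of the undamped system with nondegenerate turning points, expansion gains $\kappa^{1+o(1)}$. For faults that cross such a torus, this identifies the exponents of both the CCT gain and the required horizon. We construct networks of every size to which both bounds apply.
\end{enumerate}

That weak controls can steer a recurrent system is classical \cite{lobry}. Our difficulty is that the controls have one sign and the damping floor $a$ drains energy while they act, so the steering needs an almost optimal rate. We borrow the idea of measuring reachable sets by volume from Burago, Ivanov and Novikov \cite{fish}, and we use Sussmann's orbit theorem \cite{sussmann}. The lower bound builds on the stickiness of invariant tori \cite{perry}.

Section II fixes the model. Section III states the main results, and Section IV applies them to clearing times. Section V treats a family of networks, and Section VI concludes. The longer proofs are in the Appendix.

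\section{Notation and Preliminary}

Consider $n\ge2$ machines and an infinite bus with $\theta_0=0$:
\begin{equation}\label{eq:swing}
M_i\ddot\theta_i+M_id_i(t)\dot\theta_i=P_i-\sum_{j=0}^nK_{ij}\sin(\theta_i-\theta_j).
\end{equation}
Here $\theta\in\rr^n$, $M_i>0$ and $K_{ij}=K_{ji}\ge0$. We assume $K_{ij}>0$ for distinct machines, as is usual after Kron reduction. A damping is \emph{admissible} if every $d_i$ is a measurable function with values in $[a,b]$. We take $0<a\le b\le1$; the bound $1$ only fixes the unit of time.

The potential energy is
\[
U=-\sum_{i\ge1}P_i\theta_i-\sum_{0\le i<j}K_{ij}\cos(\theta_i-\theta_j).
\]
Put $q_i=\sqrt{M_i}\,\theta_i$, $p=\dot q$, $x=(q,p)$ and $F=-\nabla_qU$. Let $e_j$ be the unit vector of the coordinate $p_j$. Then \eqref{eq:swing} reads
\[
\dot x=X(x)-\sum_jd_jp_je_j,\qquad X(x)=(p,F(q)).
\]
The energy $V=\frac12|p|^2+U$ satisfies $\dot V=-\sum_jd_jp_j^2$. We write $\phi_t$ for the undamped flow, and set $q_j^t=q_j\circ\phi_t$ and $p_j^t=p_j\circ\phi_t$. A \emph{rest state} has $p=0$. There, machine $i$ has angular acceleration $\alpha_i=F_i/\sqrt{M_i}$.

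\begin{assumption}\label{as:well}
For some level $l_*$, the set $\{U<l_*\}$ has a bounded component $W$ whose closure contains exactly two critical points of $U$. One is a nondegenerate minimum $q_s\in W$. The other is a nondegenerate saddle $q_u\in\partial W$ of index one, and exactly one of its two descent directions enters $W$.
\end{assumption}

Thus $x_s=(q_s,0)$ is the operating point and $x_u=(q_u,0)$ is the closest UEP. The closest-UEP estimate and the regular part of its boundary are
\[
S=\{x\mid q\in W,\ V(x)<l_*\},\qquad \Gamma=\partial S\setminus\{x_u\}.
\]

We will use two facts. First, $\partial W\setminus\{q_u\}$ is connected, because the gradient flow identifies it with a small level sphere around $q_s$ with one point removed. Second, $\partial W$ meets every line in a finite set. Otherwise $U\equiv l_*$ on the line by analyticity, and a half-line avoiding $q_u$ would lie in the bounded set $\partial W$.

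\begin{assumption}\label{as:nd}
The network is nondegenerate in the following sense.
\begin{enumerate}
\item Along no undamped trajectory in $\Gamma$ does some $p_j$ vanish identically.
\item The unit eigenvector $\xi$ of $\nabla_q^2U(q_u)$ with negative eigenvalue has no zero entry.
\item If $\alpha_1=\dots=\alpha_n$ at a point of $\partial W\setminus\{q_u\}$, then the pairs with $\cos(\theta_i-\theta_j)\ne0$ at that point form a connected graph on the machines.
\end{enumerate}
\end{assumption}

Conditions 1) and 2) say that every machine takes part in the motion. For given $P$ and $K$, condition 3) excludes only finitely many rays of inertia vectors. Indeed, a disconnected graph forces all angle differences to be multiples of $\pi/2$. This leaves finitely many points of $\partial W$, and each determines $(M_i)$ up to a factor.

\begin{example}
Let $n=2$. If one angle is constant along a trajectory, then so is $\sin(\theta_1-\theta_2)$, and the trajectory is an equilibrium. Hence 1) always holds. Condition 2) holds unless $\cos(\theta_1-\theta_2)=0$ at the closest UEP.
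\end{example}

The \emph{robust stability region} $R(a,b)$ consists of the states that converge to $x_s$ for every admissible damping. The \emph{expansion with horizon $T$}, denoted by $S_T$, consists of the states that lie in $S$ at time $T$ for every admissible damping. For a single known damping this is the backward image of $S$ studied in \cite{yang}. On $S$ we have $\dot V\le-a|p|^2$, so Barbalat's lemma gives $p\to0$ and then $F\to0$. Therefore
\[
S\subset S_T\subset R(a,b).
\]
A state is \emph{reachable} from another if some admissible damping leads to it. A set is \emph{invariant} if it contains every state reachable from it. The letters $C$ and $c$ denote positive constants independent of $a$ and $b$.

\section{Main Theoretical Results}

Throughout, we set
\[
\kappa=(a/b)^{1/3},\qquad \varepsilon=b\kappa^2,\qquad \sigma=\Lambda a,
\]
where $\Lambda$ is a large constant. We write $\psi_t$ for the flow with $d_1=\dots=d_n=\sigma$.

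The following heuristic explains these scales. Suppose a machine is damped at rate $b$ only while its speed is between $0$ and $\eta$. In one swing it receives an impulse of order $b\eta^2$ and loses energy of order $b\eta^3$. A unit displacement therefore takes $1/(b\eta^2)$ swings. Counting the floor $a$, it costs energy of order $\eta+a/(b\eta^2)$, which is smallest when $\eta$ is of order $\kappa$.

\subsection{Global Properties}

Assumptions \ref{as:well} and \ref{as:nd} are in force in this subsection. The vector $Z_j^t(x)=D\phi_t(x)^{-1}e_j$ represents a unit impulse on machine $j$ at time $t$. For $L\ge1$, let $\cC_L(x)$ be the compact convex set of vectors
\begin{equation}\label{eq:cone}
v=\tau X(x)-\kappa^{-2}\sum_j\int_{-1}^1u_j(t)\,p_j^t(x)Z_j^t(x)\,dt+\zeta
\end{equation}
with $|\tau|\le L$, $|\zeta|\le L\kappa$, $0\le u_j\le L$ and
\begin{equation}\label{eq:budget}
\int_{-1}^1u_j(t)\big(\kappa^2+p_j^t(x)^2\big)\,dt\le L\kappa^3 .
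\end{equation}
Since $\nabla V\cdot Z_j^t=p_j^t$, these vectors satisfy $|v|\le CL$ and $|\nabla V\cdot v|\le CL\kappa$ on bounded sets.

\begin{lemma}\label{lem:impulse}
(\textit{Impulses produced by damping}): Let $\cK\subset\Gamma$ be compact and $L\ge1$. For every sufficiently large $\Lambda$, all sufficiently small $\kappa$, and all $x$ in a fixed neighborhood of $\cK$, the following statements hold:
\begin{enumerate}
\item Every state within distance $c\sigma$ of $\psi_1(x)$ is reachable from $x$.
\item If $v\in\cC_L(x)$ and $0\le h\le\varepsilon/(2L)$, then $\psi_3(x+hv)$ is reachable from $\psi_{-3}(x)$.
\end{enumerate}
\end{lemma}

A single trajectory cannot repeat such a step at will, because the flow carries it elsewhere in the meantime. We therefore move sets. A \emph{forward $L$-motion} of a measurable set follows the flows of finitely many smooth divergence-free fields for a total time at most $L$. Each path must have velocity in $\cC_L$ and stay at distance at least $1/L$ from $x_u$. A \emph{backward $L$-motion} has velocity in $-\cC_L$ instead. The fields may depend on $\kappa$. Motions preserve volume and change $V$ by $O(\kappa)$, so paths that start close enough to $\Gamma$ stay close to a compact subset of $\Gamma$.

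An open set is \emph{forward linked} to a set $O_*$ if, for some $L$ and all small $\kappa$, it is covered by $L$ measurable sets, each carried into $O_*$ by a forward $L$-motion. Backward linking is defined in the same way.

\begin{lemma}\label{lem:link}
(\textit{Motions connect the critical level set}): There are a rest state $x_*\in\Gamma$ and arbitrarily small neighborhoods $O_*\Subset O_0$ of $x_*$ for which the following statements hold:
\begin{enumerate}
\item There is a smooth family of maps $\Psi_t$ on $O_0$, independent of $\kappa$, with $t$ in a compact ball of $\rr^{2n-1}$. Each is the end map of a forward $L$-motion, with $L$ fixed. If $x,x'\in O_0$ and $V(x)=V(x')$, then $x'=\Psi_t(x)$ for some $t$.
\item Every compact subset of $\Gamma$ has a neighborhood that is both forward and backward linked to $O_*$.
\end{enumerate}
\end{lemma}

The next lemma combines the two preceding ones. If an invariant set fills only part of an energy shell, then a definite volume must be flowing into it.

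\begin{lemma}\label{lem:mix}
(\textit{Inflow into an invariant set}): Every compact $\cK\subset\Gamma$ has a bounded neighborhood $O$ with the following property, for a suitable $\Lambda$. Let $R$ be measurable and invariant, and put
\[
\cD=\psi_{-3}(R)\setminus\psi_3(R),\qquad O_E=O\cap\{|V-E|\le\kappa\}.
\]
If $\kappa$ and $|E-l_*|$ are small, then
\begin{multline}\label{eq:mix}
\min\{\vol(O_E\cap R),\vol(O_E\setminus R)\}\\
\le\frac C\varepsilon\vol\big(\cD\cap\{|V-E|\le C\kappa\}\big).
\end{multline}
\end{lemma}

Weak damping can supply only a small inflow. Comparing the supply with \eqref{eq:mix} gives our main result.

\begin{theorem}\label{thm:upper}
(\textit{Cube-root bound on the robust stability region}): Let \eqref{eq:swing} satisfy Assumptions \ref{as:well} and \ref{as:nd}. There is a constant $C$, depending only on the network, such that for each $b\in(0,1]$ and all sufficiently small $a>0$, every $x\in R(a,b)$ satisfies $|x-x_s|\le C$ and
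\begin{equation}\label{eq:upper}
V(x)<l_*+C\kappa\log(1/\kappa).
\end{equation}
\end{theorem}

The theorem needs no transversality condition, and it does not ask whether the undamped motion is regular or chaotic. The exponent does not depend on the number of machines.

\subsection{Local Properties}

We call $\cT\subset\Gamma$ a \emph{regular torus} if it has the following properties. It is a smooth Lagrangian $n$-torus invariant under $\phi_t$. The flow on it is smoothly conjugate to a linear flow with Diophantine frequencies. Finally, for each $j$, the functions $p_j$ and $F_j$ have no common zero on $\cT$.

\begin{theorem}\label{thm:lower}
(\textit{Cube-root gain near a regular torus}): Let \eqref{eq:swing} satisfy Assumption \ref{as:well}, and let $\cT$ be a regular torus. Fix $b\in(0,1]$ and $\nu\in(0,1)$. For all sufficiently small $a$,
\[
\{x\mid\dist(x,\cT)\le\kappa^{1+\nu}\}\subset S_{\kappa/a}\subset R(a,b).
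\]
\end{theorem}

Since $\nabla V\ne0$ on $\cT$, this set contains states with $V\ge l_*+c\kappa^{1+\nu}$. Hence the exponent in \eqref{eq:upper} cannot be improved for any network that has a regular torus.

\section{Application to CCT Estimation}

Let the fault-on trajectory $x_F(t)$ be a $C^1$ curve that starts in $S$ and first leaves it at time $t_*$. Assume that $\frac{d}{dt}V(x_F(t))>0$ at $t_*$. Then $t_*$ is the closest-UEP estimate of the CCT. Let $t_R$ and $t_T$ be the first exit times of $x_F$ from $R(a,b)$ and from $S_T$. They are the true robust CCT and its estimate by expansion.

\begin{corollary}\label{cor:cct}
(\textit{Attainable gain and required horizon}): Under Assumptions \ref{as:well} and \ref{as:nd}, for fixed $b$ and small $a$, the following statements hold:
\begin{enumerate}
\item For every $T\ge0$,
\[
0\le t_T-t_*\le t_R-t_*\le C\kappa\log(1/\kappa),
\]
and also $t_T-t_*\le CaT$. Here $C$ may depend on $x_F$.
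\item If $x_F(t_*)$ lies on a regular torus, then
\[
\lim_{a\to0}\frac{\log(t_R-t_*)}{\log a}=\frac13 .
\]
The same limit holds for $t_T$ with $T=a^{-2/3}b^{-1/3}$. It fails if $T\le a^{-2/3+\nu}$ for a fixed $\nu>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Near $t_*$, the difference $V(x_F(t))-l_*$ is comparable to $t-t_*$, so \eqref{eq:upper} gives the first bound. A trajectory from $S_T$ with all $d_j=a$ stays in $R(a,b)$, where $|p|\le C$. It therefore loses at most $CaT$ of energy before it enters $S$, which gives the second bound. Statement 2) follows from 1) and Theorem \ref{thm:lower}.
\end{proof}

A local method that returns a time $\hat t>t_*$ without reference to the damping can thus be robustly valid, for small $a$, only if $\hat t-t_*\le C\kappa\log(1/\kappa)$. On the other hand, for the faults in 2), an expansion with a fixed horizon recovers a vanishing fraction of the available gain as $a\to0$.

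\section{Case Study}

We give an analytical family of networks with any $n\ge2$. Start with uncoupled, unloaded machines such that $0<K_{01}<K_{0m}$ for $m\ge2$. Each is a pendulum, and machine 1 has the lowest barrier, $2K_{01}$. At energies up to this barrier, the libration frequencies of machine 1 lie in an interval $(0,\omega_1]$. Those of each other machine lie in a compact subinterval of $(0,\infty)$. Choose $M_1\gg M_2\gg\dots\gg M_n$ so that these intervals are disjoint and increasing. Now add small injections $P$ with $P_1\ne0$, and couplings $K_{ij}\in(\mu,2\mu)$ between the machines.

\begin{proposition}\label{prop:example}
Let $P$ be sufficiently small, and then let $\mu>0$ be sufficiently small. The network satisfies Assumption \ref{as:well} and conditions 1) and 2) of Assumption \ref{as:nd}, and regular tori fill a subset of $\Gamma$ of positive measure. The smallness conditions are locally uniform in the other parameters.
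\end{proposition}

Condition 3) holds for almost all inertias. Hence Theorems \ref{thm:upper} and \ref{thm:lower} apply together to a set of networks of positive measure, for every $n\ge2$.

\section{Concluding Remarks}

For the nondegenerate lossless networks considered here, we have bounded the robust margin beyond the closest UEP by the cube root of $a/b$, up to a logarithm. Near regular tori, expansion over a long horizon attains this exponent.

The results are asymptotic, and we have not estimated the constants. The upper bound uses dampings that vary in time and separately for each machine, so it says nothing about a damping known to be constant. We have not proved that condition 1) of Assumption \ref{as:nd} is generic for $n\ge3$. We also do not know whether the logarithm in \eqref{eq:upper} is needed.

\begin{thebibliography}{99}
\bibitem{closest} H.-D. Chiang and J. S. Thorp, ``The closest unstable equilibrium point method for power system dynamic security assessment,'' \emph{IEEE Trans. Circuits Syst.}, vol. 36, 1989.
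\bibitem{pebs} H.-D. Chiang, F. F. Wu, and P. P. Varaiya, ``Foundations of the potential energy boundary surface method for power system transient stability analysis,'' \emph{IEEE Trans. Circuits Syst.}, vol. 35, 1988.
\bibitem{bcu} H.-D. Chiang, F. F. Wu, and P. P. Varaiya, ``A BCU method for direct analysis of power system transient stability,'' \emph{IEEE Trans. Power Syst.}, vol. 9, 1994.
\bibitem{genesio} R. Genesio, M. Tartaglia, and A. Vicino, ``On the estimation of asymptotic stability regions: State of the art and new proposals,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{constructive} H.-D. Chiang and J. S. Thorp, ``Stability regions of nonlinear dynamical systems: A constructive methodology,'' \emph{IEEE Trans. Autom. Control}, vol. 34, 1989.
\bibitem{yang} P. Yang, F. Liu, W. Wei, and Z. Wang, ``Approaching the transient stability boundary of a power system: Theory and applications,'' arXiv:2109.12514, 2021.
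\bibitem{vu} T. L. Vu and K. Turitsyn, ``Lyapunov functions family approach to transient stability assessment,'' \emph{IEEE Trans. Power Syst.}, vol. 31, 2016.
\bibitem{bretas} N. G. Bretas and L. F. C. Alberto, ``Transient stability analysis of power systems: Robustness with respect to parameter uncertainties,'' in \emph{Proc. IEEE PES Winter Meeting}, 2002.
\bibitem{aolaritei} L. Aolaritei, D. Lee, T. L. Vu, and K. Turitsyn, ``A robustness measure of transient stability under operational constraints in power systems,'' arXiv:1803.02896, 2018.
\bibitem{chertkov} M. Chertkov, ``When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability,'' arXiv:2609.27989, 2026.
\bibitem{camilli} F. Camilli, L. Gr\"une, and F. Wirth, ``A generalization of Zubov's method to perturbed systems,'' \emph{SIAM J. Control Optim.}, vol. 40, 2001.
\bibitem{wright} J. A. Wright, J. H. B. Deane, M. Bartuccelli, and G. Gentile, ``Basins of attraction in forced systems with time-varying dissipation,'' arXiv:1407.0556, 2014.
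\bibitem{lobry} C. Lobry, ``Controllability of nonlinear systems on compact manifolds,'' \emph{SIAM J. Control}, vol. 12, 1974.
\bibitem{fish} D. Burago, S. Ivanov, and A. Novikov, ``A survival guide for feeble fish,'' \emph{St. Petersburg Math. J.}, vol. 29, 2018.
\bibitem{sussmann} H. J. Sussmann, ``Orbits of families of vector fields and integrability of distributions,'' \emph{Trans. Amer. Math. Soc.}, vol. 180, 1973.
\bibitem{perry} A. D. Perry and S. Wiggins, ``KAM tori are very sticky: Rigorous lower bounds on the time to move away from an invariant Lagrangian torus with linear flow,'' \emph{Physica D}, vol. 71, 1994.
\bibitem{efk} L. H. Eliasson, B. Fayad, and R. Krikorian, ``Around the stability of KAM tori,'' \emph{Duke Math. J.}, vol. 164, 2015.
\bibitem{akn} V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, \emph{Mathematical Aspects of Classical and Celestial Mechanics}, 3rd ed. Springer, 2006.
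\end{thebibliography}

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proofs}

We add a constant to $U$ so that $l_*=0$.

\subsection{Proof of Lemma \ref{lem:impulse}}

\begin{proof}
$\Rightarrow1)$. Fix $x\in\Gamma$ and regard the state at time 1 as a function of the damping $d$. A covector that annihilates the range of its derivative at $d=0$ yields a solution $\eta$ of the adjoint variational equation with $\eta_{p_j}(t)p_j^t(x)=0$ on $[0,1]$ for all $j$. By Assumption \ref{as:nd}, the analytic function $p_j^t(x)$ has isolated zeros. Hence $\eta_p\equiv0$ and $\eta_q=-\dot\eta_p\equiv0$, so the derivative is onto.

By the inverse function theorem and compactness, the dampings within $\sigma/2$ of the constant $\sigma$ reach a ball of radius $c\sigma$ around $\psi_1(x)$. The constant $c$ is uniform near $\cK$ and independent of $\Lambda$. These dampings are admissible if $\Lambda\ge2$ and $\kappa$ is small.

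$\Rightarrow2)$. Take $\Lambda\kappa\le1$, so that $\sigma\le\varepsilon$. Start from $\psi_{-3}(x)$ at time $-3$ and apply the admissible damping $d_j=\sigma+h\kappa^{-2}u_j$, with $u_j=0$ outside $[-1,1]$. By \eqref{eq:budget},
\[
h\kappa^{-2}\!\int u_j\le b\kappa,\qquad h\kappa^{-2}\!\int u_j|p_j^t|\le\varepsilon .
\]
Gronwall's inequality shows that the deviation $\delta(t)$ from $\psi_t(x)$ is $O(\varepsilon)$. It therefore satisfies
\[
\dot\delta=DX(\phi_t(x))\delta-h\kappa^{-2}\sum_ju_jp_j^t(x)e_j
\]
up to a term of $L^1$ norm at most $C\varepsilon(\varepsilon+b\kappa)\le Ca$. Also $h|\zeta|\le a$ and $\varepsilon^2\le a$. By variation of constants, the state at time $2+h\tau$ is $\psi_2(x+hv)+O(a)$, with a constant independent of $\Lambda$. If $\Lambda$ is large, statement 1) near $\phi_2(\cK)$ removes this error in one more unit of time.
\end{proof}

\subsection{Proof of Lemma \ref{lem:link}}

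\begin{proof}
For a set $I$ of machines let
\[
X^I=X-\sum_{j\in I}F_je_j,\qquad \Gamma_I=\Gamma\cap\{p_j=0,\ j\in I\}.
\]
The flow of $X^I$ preserves $\Gamma_I$. It \emph{holds} the machines in $I$ fixed and lets the others swing.

\textit{Step 1: a cycle between rest states.}

Call $(i,j)$ \emph{active} at $q\in\partial W\setminus\{q_u\}$ if $F_i\ne0$, and either $\cos(\theta_i-\theta_j)\ne0$ or $\alpha_i\ne\alpha_j$. This is an open condition. Start at $(q,0)$, hold all other machines, and perform the following moves for a small $\delta>0$.
\begin{enumerate}
\item[(i)] Let $i$ alone move for time $\delta$. At the end $F_j\ne0$, since $F_j$ is a nonconstant analytic function of $q_i$.
\item[(ii)] Release $j$ and run backward until $p_i=0$. This takes time $T=\delta+O(\delta^3)$.
\item[(iii)] Hold $i$ for a small time $s$ of either sign.
\item[(iv)] Release $i$ and run forward to the zero of $p_j$ near time $T$.
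\item[(v)] Hold $j$ and run backward until $p_i=0$.
\end{enumerate}
All these zeros are simple. The result is a smooth curve of rest states $q(s)$ in the $(i,j)$-plane, with $q(0)=q$.

To first order, move (iii) is a time shift plus the impulse $-sF_ie_i$. Time shifts do not change $q_j$ at its turning point. Hence $q_j'(0)$ is a nonzero multiple of $J_j(T)$, where $J$ solves the two-machine variational equation along (iv), with $J(0)=0$, $\dot J_i(0)=1$ and $\dot J_j(0)=0$. By variation of constants, $J_j(T)$ is $K_{ij}/\sqrt{M_iM_j}$ times
\[
\int_0^Tt(T-t)\big(1+O(\delta^2)\big)\cos\big(\theta_i(t)-\theta_j(t)\big)\,dt .
\]
Up to $O(\delta^3)$, we have $\theta_i(t)=\theta_i+\alpha_it^2/2$ and $\theta_j(t)=\theta_j+\alpha_j(T-t)^2/2$. If $\cos(\theta_i-\theta_j)\ne0$, the integral is of exact order $\delta^3$. Otherwise it equals $\pm(\alpha_i-\alpha_j)\delta^5/40+O(\delta^6)$. In both cases $q'(0)\ne0$. So $q(s)$ covers an arc around $q$ of the integral curve of
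\[
L_{ij}=F_j\partial_{q_i}-F_i\partial_{q_j}.
\]

The fields $L_{ij}$ of active pairs span $T_q\partial W$ whenever the active pairs connect the machines with $F_i\ne0$. Indeed, every other machine $m$ forms an active pair with one of those, which supplies $\partial_{q_m}$. In particular, they span if two machines have distinct nonzero accelerations. By condition 3) of Assumption \ref{as:nd}, they also span if all accelerations are equal.

\textit{Step 2: proof of statement 1).}

Let $q_*\ne q_u$ maximize or minimize $\sum_iq_i$ on $\overline W$, and put $x_*=(q_*,0)$. Then all $F_j(q_*)\ne0$, so the active fields span at $q_*$.

For $x$ near $x_*$, the function $p_j^t(x)$ has a simple zero $t_j(x)$ near $0$. The field $Y_j(x)=Z_j^{t_j(x)}(x)$ is the Hamiltonian field of $-q_j^{t_j(x)}(x)$, and it preserves $V$. Moreover $\pm Y_j\in\cC_L$ for a fixed $L$. To see this, spread the impulse uniformly over the nearby interval on which $\mp p_j^t\in[\kappa,2\kappa]$, and put the resulting $O(\kappa)$ error into $\zeta$.

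We use the orbit theorem \cite{sussmann} for $X,Y_1,\dots,Y_n$. It states that orbits are leaves of a singular foliation, and that their tangent spaces are spanned by the images of the fields under compositions of their flows. On $\Gamma_I$ we have $X^I=X-\sum_{j\in I}F_jY_j$. Hence the cycles of Step 1 stay in the orbit of $x_*$. Its tangent space contains $T_{q_*}\partial W$ and all $e_j=Y_j(x_*)$, so it has dimension $2n-1$.

Choose $2n-1$ independent image fields, and let $\Psi_t$ be the composition of their flows. Each such flow is a composition of flows of $X,Y_1,\dots,Y_n$. The inverse function theorem gives 1).

\textit{Step 3: impulses and the unlinked set.}

Fix one of the two directions of linking. Let $N$ be the set of points of $\Gamma$ that have no neighborhood linked to $O_*$. Finite unions of linked sets are linked, so it suffices to prove $N=\emptyset$. An open set is linked if, for a fixed $L$ and all small $\kappa$, an $L$-motion carries it into a fixed linked set. In particular, $N$ is closed in $\Gamma$ and is preserved by $\phi_t$ for all $t\in\rr$.

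Let $\tau_j(x)$ be the infimum of those $\tau$ for which $p_j^t(x)$ takes both signs on $[-\tau,\tau]$. We claim that, if $x\in\Gamma$ and $\tau_j(x)<\tau\le1$, then
\begin{equation}\label{eq:kick}
\dist(z+se_j,N)\le C_1\tau|s|
\end{equation}
for all $z\in N$ near $x$ and all small $s$. Here $C_1\ge1$ depends only on the network.

Suppose $p_j^{t_1}(x)>0>p_j^{t_2}(x)$ with $-\tau\le t_1<t_2\le\tau$. For the opposite signs, replace the maximum below by a minimum. For $\varsigma=\pm1$ and $z$ near $x$, put
\[
H(z)=\frac1\kappa\int_\kappa^{2\kappa}\max_{t_1\le t\le t_2}\big(q_j^t(z)+\varsigma vt\big)\,dv .
\]
For small $\kappa$ every maximizer $t(v)$ is interior, so $p_j^{t(v)}=-\varsigma v$. The maximum is convex in $v$, so $t(v)$ is unique for all but countably many $v$. By dominated convergence $H$ is $C^1$, and the Hamiltonian field of $-\varsigma H$ is
\[
\frac\varsigma\kappa\int_\kappa^{2\kappa}Z_j^{t(v)}\,dv=\varsigma\int m(t)Z_j^t\,dt .
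\]
Here $m$ is a probability density, and $m\le C/\kappa$ because $p_j^t$ is Lipschitz in $t$. Taking $u_j=\kappa^2m/|p_j^t|$ on the support of $m$ shows that this field lies in $\cC_L$. Mollify $H$ so that the field changes by at most $\kappa$. We obtain a smooth divergence-free field in $\cC_L$, within $C_1\tau/2+\kappa$ of $\varsigma e_j$.

Both signs $\varsigma$ are available. Hence, in either direction of linking, a motion of duration $|s|$ carries a small neighborhood of $z$ into the closed ball of radius $C_1\tau|s|$ around $z+se_j$. It ends arbitrarily close to $\Gamma$ if the neighborhood and $\kappa$ are small. If the ball missed $N$, its intersection with $\Gamma$ would have a linked neighborhood, and so would $z$. This proves \eqref{eq:kick}.

Put $\tau_0=1/(2nC_1)$. Suppose that $\tau_j(x)<\tau_j'<\tau_0$ for $j\in I$. For $z\in N$ near $x$ and small $w=\sum_{j\in I}w_je_j$, there is $z'\in N$ with
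\begin{equation}\label{eq:correct}
\begin{gathered}
p_j(z')=p_j(z)+w_j\quad(j\in I),\\
|z'-z-w|\le2C_1\sum_{j\in I}\tau_j'|w_j| .
\end{gathered}
\end{equation}
Indeed, apply \eqref{eq:kick} for each $j\in I$, and repeat to cancel the errors made in these coordinates. Each round at least halves the error.

\textit{Step 4: holding machines preserves $N$.}

A held machine may pass through $F_j=0$, where its turning point can disappear. We handle this by keeping its speed slightly on one side of zero. Define the open sets
\[
G_j^\pm=\{x\mid\pm p_j^t(x)>0\text{ for some }|t|<\tau_0\}.
\]
They cover $\Gamma$ by Assumption \ref{as:nd}, and $\tau_j<\tau_0$ on $G_j^+\cap G_j^-$. Call signs $(\varsigma_j)_{j\in I}$ \emph{compatible} with $x$ if $x\in G_j^{-\varsigma_j}$ for all $j\in I$. Let $N_I$ consist of those $x\in\Gamma_I$ that, for some compatible signs, are limits of points of $N$ with $\varsigma_jp_j>0$ for all $j\in I$. Then $N_\emptyset=N$, and $N_I$ decreases as $I$ grows.

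Let $\gamma(s)$, $0\le s\le s_1$, be a trajectory of $X^I$ with $\gamma(0)\in N_I$ and $s_1>0$. We claim that $\gamma(s_1)\in N_I$, with any prescribed compatible signs. Negative times are treated in the same way.

For each $j\in I$ choose a smooth function $\beta_j$ on $[0,s_1]$ with the given signs at the two ends. We require it to be positive where $\gamma\notin G_j^+$ and negative where $\gamma\notin G_j^-$. This is possible because these two closed sets are disjoint. Let $z_0\in N$ be one of the points approximating $\gamma(0)$. Write $p_j(z_0)=r_j\beta_j(0)$ with $r_j>0$, and put $r=\max_jr_j$. By compactness, every $z$ within a fixed distance of $\gamma(s)$ that has $p_j(z)=r_j\beta_j(s)$ belongs to $G_j^+\cap G_j^-$. Such points also satisfy
\begin{equation}\label{eq:sqrt}
\tau_j(z)|F_j(z)|\le C\sqrt r .
\end{equation}
Indeed, $p_j^t=p_j+F_jt+O(t^2)$. Thus either $F_j^2\le C|p_j|$, or $\tau_j\le2|p_j|/|F_j|$.

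Suppose $z\in N$ is such a point for all $j\in I$. Apply $\phi_h$ for a small $h>0$, and then use \eqref{eq:correct} to set $p_j=r_j\beta_j(s+h)$. By \eqref{eq:sqrt}, the new point of $N$ is $z+hX^I(z)+O(h\sqrt r)$. Now consider the set of $s$ for which some $z\in N$ satisfies $p_j(z)=r_j\beta_j(s)$ for $j\in I$ and
\[
|z-\gamma(s)|\le\big(|z_0-\gamma(0)|+\sqrt r\big)e^{Cs}.
\]
This set is closed and contains $0$. If $C$ is large and $z_0$ is close to $\gamma(0)$, the preceding construction shows that its maximum is $s_1$. Letting $z_0\to\gamma(0)$ proves the claim.

Two rules allow us to enlarge $I$. First, if $p_j$ changes sign at $x\in N_I$ along the trajectory of $X^I$, then $x\in N_{I\cup\{j\}}$. To see this, choose signs compatible with $x$, and apply the claim at nearby points of the trajectory where $\varsigma_jp_j>0$. Second, a rest state in $N$ belongs to $N_{\{1,\dots,n\}}$. There every $p_j^t$ is odd in $t$ and not identically zero, so all $\tau_j=0$ and \eqref{eq:correct} applies.

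\textit{Step 5: $N$ is empty.}

Suppose not, and choose a maximal $I$ with $N_I\ne\emptyset$. Along a trajectory of $X^I$ in $N_I$ no speed changes sign. Each $q_j$ is then monotone and bounded, so the trajectory tends to rest states as $s\to\pm\infty$. Either it is constant, or the two limits differ and one of them is not $x_u$. Hence the set $Q=\{q\mid(q,0)\in N\}$ is nonempty. It is closed in $\partial W\setminus\{q_u\}$.

By Step 4, the cycles of Step 1 stay in $N$. So the flow of $L_{ij}$ preserves $Q$ wherever $(i,j)$ is active. It follows that $q\in Q$ is an interior point if the active fields span at $q$. In the remaining case there are machines with $\alpha_i\ne0=\alpha_m$, and $(i,m)$ is active near $q$. Since $\partial W$ contains no segment, the flow of $L_{im}$ leads to nearby points with $0\ne\alpha_m\ne\alpha_i$. These are interior points of $Q$, and flowing back shows that $q$ is one too.

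By connectedness, $Q=\partial W\setminus\{q_u\}$. Then $x_*\in N$, although $O_*$ is linked to itself. This contradiction proves 2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:mix}}

\begin{proof}
Write $\mathcal E$ for the right side of \eqref{eq:mix}, with constants that may grow. Consider a forward $L$-motion of points near $\Gamma$ whose energies are within $O(\kappa)$ of $E$. We claim that the points which start in $R$ and end outside $R$ have volume at most $\mathcal E$.

If $|x'-x|=O(\kappa^2)$, then \eqref{eq:budget} gives $\cC_L(x')\subset\cC_{L'}(x)$ for a fixed $L'$. Cut the motion into $O(1/\varepsilon)$ steps of duration $h\le\varepsilon/(2L')$. By convexity, each step has the form $x\mapsto x+hv$ with $v\in\cC_{L'}(x)$. Suppose $x\in R$ and $x+hv\notin R$. If $x\notin\cD$, then $\psi_{-3}(x)\in R$, and Lemma \ref{lem:impulse} gives $x+hv\in\cD$. Thus every path that leaves $R$ meets $\cD$ at one of the $O(1/\varepsilon)$ step times. Since the motion preserves volume, the claim follows. Reversing time gives the same bound for points that a backward motion takes from outside $R$ into $R$.

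Let $O$ be given by Lemma \ref{lem:link}. The linking motions carry $O_E$ into $O'=O_*\cap\{|V-E|\le C\kappa\}$. Any two points $x,x'\in O'$ satisfy
\[
x'=\Psi_t\big(x+s\kappa\nabla V(x_*)\big)
\]
for some $(s,t)$ in a fixed bounded set. The Jacobian with respect to $(s,t)$ is $O(\kappa)$. For fixed $(s,t)$ the map is the end map of a forward motion, since the translation can be put into $\zeta$. Fubini's theorem and the claim give
\[
\vol(O'\cap R)\vol(O'\setminus R)\le\kappa\,\mathcal E .
\]
As $\vol(O')\ge c\kappa$, one of the two factors is at most $\mathcal E$. If it is the first, the forward linking motions give $\vol(O_E\cap R)\le\mathcal E$. If it is the second, the backward ones give $\vol(O_E\setminus R)\le\mathcal E$. All these motions are independent of $\Lambda$, which is chosen last.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Put $\Delta=C_0\kappa\log(1/\kappa)$, where $C_0$ will be large. The other constants do not depend on $C_0$, although the threshold for $a$ may. We take $a$ so small that $\Delta\ll b$. In particular, $a\ge\kappa^4$.

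\textit{Step 1: the neck at the closest UEP.}

Let $-\lambda^2$ be the eigenvalue of $\xi$, and put $y=\xi\cdot(q-q_u)$. Choose the sign of $\xi$ so that $y<0$ on $W$ near $q_u$. Conditions on $y$ always refer to a fixed small ball around $q_u$. In that ball, $V<\Delta$ implies
\begin{equation}\label{eq:neck}
|x-x_u|^2\le C(y^2+\Delta),\quad \xi\cdot F=\lambda^2y+O(y^2+\Delta).
\end{equation}
For a small constant $\rho$ and a suitable $y_0=C\Delta$, we thus have
\begin{equation}\label{eq:repel}
y\,\xi\cdot F\ge\lambda^2y^2/2\qquad(y_0\le|y|\le2\rho).
\end{equation}
Under a uniform damping $d$, we have $\ddot y+d\dot y=\xi\cdot F$.

The cut $y=y_0$ separates from $\{U<\Delta\}$ a component $\Omega\supset W$, which shrinks to $\overline W$ as $\Delta\to0$. Define the well and the neck by
\[
\cW=\{q\in\Omega,\ V<\Delta\},\qquad\cN=\{|y|<\rho,\ V<\Delta\}.
\]

Under the uniform damping $b$, consider a crossing of a strip of width $\rho/2$ inside $\rho/2\le y\le2\rho$. It takes bounded time, because $\dot y+by$ is bounded and increases at a definite rate by \eqref{eq:repel}. It therefore dissipates at least $cb>\Delta$. Afterwards $V<0$ and $q\notin W$, so the trajectory never returns to $W$.

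There are two consequences for states of $R(a,b)$ with $V<\Delta$. They lie in $\cW\cup\cN$. Also, none of them has $y_0\le y\le\rho$ and $\dot y\ge0$.

Let $R$ be the set of states from which no admissible trajectory ever lies outside $\cW$. It is invariant and contains $S$. By the second consequence it contains $R(a,b)\cap\cW$. It is measurable, since by weak-$*$ compactness of the dampings the states that can exit by a given time form a closed set.

Let $\cK$ be $\Gamma$ with the part $|y|<\rho/2$ removed. We apply Lemmas \ref{lem:impulse} and \ref{lem:mix} to $\cK$ and $R$. For small $\Delta$, the neighborhood $O$ contains all points of $\cW\setminus\cN$ with $V\ge-\Delta$.

\textit{Step 2: leaving the neck.}

In suitable linear coordinates at $x_u$, the linearized undamped flow expands $\dot y+\lambda y$ at rate $\lambda$ and does not expand the other coordinates. Since all $\xi_i\ne0$, there is a cone around the expanding axis whose interior contains all $\pm e_i$. If $\rho$ and $\sigma$ are small, the difference of two $\psi$-trajectories in $\cN$ cannot leave this cone, and inside it the difference grows at rate at least $\lambda/2$. Applying this on lines parallel to the expanding axis gives
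\begin{equation}\label{eq:linger}
\vol\{x\mid\psi_t(x)\in\cN\text{ for }0\le t\le1/\Delta\}\le Ce^{-\lambda/(2\Delta)} .
\end{equation}
During a time $O(1/\Delta)$ in $\cW\cup\cN$, dampings of size at most $2\sigma$ change the energy by $o(\kappa)$. The flow $\psi$ changes volumes by a factor $1+o(1)$ in that time.

Suppose, for a contradiction, that $R(a,b)$ contains a state with $V\ge\Delta$. Following its trajectory, we find $x_1\in R(a,b)$ with $V(x_1)=7\Delta/8$. Thus $x_1\in\cW\cup\cN$.

If $x_1\in\cN$, it can be made to leave $\cN$ within time $1/\Delta$. Indeed, suppose that its $\psi$-trajectory does not. Since $|x_1-x_u|\ge c\sqrt\Delta$ and the Hessian is invertible, some $|p_i|$ reaches $c\sqrt\Delta$ during the first unit of time. At that moment, double the damping of machine $i$ for a time $a$. The resulting displacement is $-\sigma ap_i(e_i+o(1))$. It lies in the cone and has length at least $a^3$, so the new trajectory leaves $\cN$ within time $C\log(1/a)\ll1/\Delta$. By Step 1, the exit is through $y=-\rho$.

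In every case we obtain
\begin{equation}\label{eq:seed}
x_2\in R\setminus\cN\quad\text{with}\quad V(x_2)\ge3\Delta/4 .
\end{equation}
The remaining steps show that this is impossible.

\textit{Step 3: two weighted volumes.}

Put $w=|p|^2+\Delta$ and
\[
f(E)=\int_{R\cap\{V>E\}}w\,dx,\qquad g(E)=\int_{(\cW\setminus R)\cap\{V<E\}}w\,dx .
\]
Both functions are bounded by $C$. By \eqref{eq:seed} and Lemma \ref{lem:impulse}, the set $R$ contains a ball of radius $c\sigma$ around $\psi_1(x_2)$.

Next consider the states with $-c\sqrt\kappa\le y\le0$ and $\sqrt\kappa/2\le\dot y\le\sqrt\kappa$, whose other coordinates are within $c\sqrt\kappa$ of $x_u$. For small $c$ they have $V<\kappa$, and by \eqref{eq:neck} they cross the cut under $\psi$. So they lie in $\cW\setminus R$. These two observations give
\begin{equation}\label{eq:start}
f(\Delta/2)\ge c\kappa^{8n+1},\qquad g(\kappa)\ge c\kappa^{n+1}.
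\end{equation}

\textit{Step 4: the supply of inflow.}

The flow $\psi$ has divergence $-n\sigma$, and $\dot V=-\sigma|p|^2$ along it. For smooth $\chi\ge0$, a change of variables therefore gives
\begin{equation}\label{eq:theta}
\begin{aligned}
0\le\Theta(\chi)&:=\lim_{h\downarrow0}\frac1h\int_{R\setminus\psi_h(R)}\chi(V)\,dx\\
&=\sigma\int_R\big(\chi'(V)|p|^2+n\chi(V)\big)\,dx .
\end{aligned}
\end{equation}
When $6/h$ is an integer, $\cD$ is the union of $6/h$ images of $R\setminus\psi_h(R)$ under maps $\psi_t$ with $|t|\le3$. Hence $\vol(\cD\cap\{V\in J\})\le C\Theta(\chi)$ whenever $\chi=1$ within distance $C\sigma$ of the interval $J$.

Let $\ell=A\kappa$, where $A$ is a large constant. The constants $C$ below do not depend on $A$. An increasing cutoff with $|\chi'|\le C/\ell$ yields
\begin{equation}\label{eq:Df}
\vol(\cD\cap\{V>E\})\le\frac{C\varepsilon}{A}f(E-\ell).
\end{equation}
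Here we used $\sigma/\ell=\Lambda\varepsilon/A$ and $\ell\le\Delta$.

The last integrand in \eqref{eq:theta} is the divergence in $p$ of $\chi(V)p$. If $\chi$ vanishes above $\Delta$, its integral over $\cW$ is zero. We may then replace $R$ by $\cW\setminus R$ and change the sign. A decreasing cutoff yields, for $E+\ell\le\Delta$,
\begin{equation}\label{eq:Dg}
\vol(\cD\cap\{V<E\})\le\frac{C\varepsilon}{A}g(E+\ell).
\end{equation}

\textit{Step 5: a dividing energy.}

Since $n\ge2$, the image of volume on a bounded set under $V$ has bounded density. Let $m(E)$ be the density of the image of $|p|^2\,dx$ on $R$. The inequality in \eqref{eq:theta} says that $m'\le C$ on $(0,\Delta)$ in the sense of distributions. The corresponding density for all of $\cW$ is at least some constant $m_0>0$ there. Hence there is $E^*\in[0,\Delta]$ such that, almost everywhere,
\[
m\ge m_0/2\ \text{ on }(0,E^*),\qquad m\le2m_0/3\ \text{ on }(E^*,\Delta).
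\]
The neck contributes $O(\rho^2)$ to these densities, which is negligible for small $\rho$. So $\vol(O_E\cap R)\ge c\kappa$ for shells inside $[0,E^*]$, and $\vol(O_E\setminus R)\ge c\kappa$ for shells inside $[E^*,\Delta]$. As $\vol(O_E)\le C\kappa$, Lemma \ref{lem:mix} bounds the other part of each shell.

The enlarged shells in \eqref{eq:mix} have bounded overlap. Summing over shells and using \eqref{eq:Df} and \eqref{eq:Dg}, we obtain
\begin{align}
\vol\big(O\cap R\cap\{V>E-\kappa\}\big)&\le\tfrac CAf(E-2\ell),\label{eq:Of}\\
\vol\big((O\setminus R)\cap\{0\le V<E+\kappa\}\big)&\le\tfrac CAg(E+2\ell).\label{eq:Og}
\end{align}
The first holds for $E\ge E^*+2\ell$, and the second for $0\le E\le E^*-2\ell$.

\textit{Step 6: the contribution of the neck.}

Along $\psi$ in $\cN$, \eqref{eq:neck} gives
\[
\frac{d}{dt}\Big(y\dot y+\frac\sigma2y^2\Big)\ge\frac{\lambda^2}2y^2-C\Delta .
\]
Hence $\int w\,dt\le C$ over every passage of duration at most $1/\Delta$. A trajectory that leaves $\cN$ through $y=-\rho$, in either direction of time, then crosses the collar $-2\rho<y<-\rho$ monotonically, in a time between $c$ and $C$. Parametrize volume by the exit point and the time. It follows that the weighted volume of any family of such passages is at most $C$ times the volume of their collar segments.

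Except on the set in \eqref{eq:linger}, a point of $R\cap\cN$ exits forward through $y=-\rho$ within time $1/\Delta$. Its collar segment lies in $R$. Thus \eqref{eq:Of} implies
\begin{equation}\label{eq:f}
f(E)\le\frac CAf(E-2\ell)+Ce^{-\lambda/(2\Delta)}
\end{equation}
for $E\ge E^*+2\ell$.

Now consider $(\cW\setminus R)\cap\cN$. By \eqref{eq:neck}, the part with $|y|\le y_0$ has weighted volume at most $C\Delta^{n+3/2}$. Every other point has $y<-y_0$. By \eqref{eq:repel}, it crosses the collar within time $C\log(1/\Delta)$, forward if $\dot y\le0$ and backward otherwise. In the backward case its collar segment lies outside $R$.

The same is true in the forward case, unless the trajectory enters $R$ on the way. The points for which this happens are covered by at most $C\log(1/\Delta)\le C/\varepsilon$ sets $\psi_{-k}(\cD)$, so \eqref{eq:Dg} bounds their volume. Finally, points of $\cW\setminus\cN$ outside $R$ have $V\ge0$, because $S\subset R$. Together with \eqref{eq:Og}, this gives
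\begin{equation}\label{eq:g}
g(E)\le\frac CAg(E+2\ell)+C\Delta^{n+3/2}
\end{equation}
for $0\le E\le E^*-2\ell$.

\textit{Step 7: iteration.}

Fix $A$ so that $C/A\le1/4$ in \eqref{eq:f} and \eqref{eq:g}. By \eqref{eq:start}, the error terms are negligible for small $\kappa$. We obtain
\begin{align*}
g(E+2\ell)&\ge2g(E)&&(\kappa\le E\le E^*-2\ell),\\
f(E-2\ell)&\ge2f(E)&&(E^*+2\ell\le E\le\Delta/2).
\end{align*}
By \eqref{eq:start} and boundedness, each function can double only $C\log(1/\kappa)$ times. Hence $E^*$ and $\Delta/2-E^*$ are both at most $C\ell\log(1/\kappa)$. Adding gives $C_0\le CA$, which is false for large $C_0$.

Therefore $V<\Delta$ on $R(a,b)$. By Step 1, $R(a,b)$ lies in the uniformly bounded set $\cW\cup\cN$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We use the Birkhoff normal form at a Diophantine Lagrangian torus; see \cite{efk}. For every integer $k$ there are smooth action--angle coordinates near $\cT$, with $\cT=\{J=0\}$, in which $V$ is a function of the actions $J$ up to a remainder of order $k$ in $J$. Thus $|J|$ is comparable to $\dist(x,\cT)$, and along \eqref{eq:swing},
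\begin{equation}\label{eq:action}
|\dot J|\le C|J|^k+C\sum_jd_j|p_j| .
\end{equation}
Put $\delta=\kappa^{\nu/2}$, and choose $k$ so large that $\delta^k/a=o(\delta)$.

Start within $\kappa^{1+\nu}$ of $\cT$, with any admissible damping. The initial energy $E$ is at most $C\kappa^{1+\nu}$. Near $\cT$, negative energy implies membership in $S$, so assume $E\ge0$. Let $T$ be the supremum of the times up to which $V\ge0$ and $|J|<\delta$.

Near $\cT$ there is $c_0>0$ such that $|p_j|\le c_0$ implies $|F_j|\ge2c_0$. Since $d_j\le1$, each $p_j$ crosses $[-c_0,c_0]$ monotonically, at a rate between $c_0$ and $C$. Hence the time spent in $\{|p_j|\le\kappa\}$ is at most $C\kappa(T+1)$, and $\int_0^T|p|^2dt\ge cT-C$. The total dissipation up to time $T$ is at most $E$, so
\[
T\le C(1+E/a)<\kappa/a .
\]
Splitting according to whether $|p_j|>\kappa$, we find
\[
\int_0^Td_j|p_j|\,dt\le\frac E\kappa+Cb\kappa^2(T+1)\le C\Big(\frac E\kappa+\kappa^2\Big)\le C\kappa^\nu .
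\]
By \eqref{eq:action}, $|J(T)|\le C\kappa^\nu+o(\delta)<\delta$. Therefore $V$ becomes negative immediately after time $T$, and the trajectory enters $S$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
For $\mu=0$ and small $P$ with $P_1\ne0$, the two barriers of machine 1 have different heights. The lower one gives Assumption \ref{as:well}. This persists for small $\mu$, since the two critical points are nondegenerate and the rest of $\partial W$ is regular. At the saddle, $\theta$ is close to $(\pm\pi,0,\dots,0)$. First-order perturbation of the Hessian gives $|\xi_1|=1+o(1)$ and $|\xi_m|\ge c\mu$ for $m\ge2$. This proves condition 2).

Suppose that condition 1) fails for machine $j$ along a sequence with $(P,\mu)\to0$. Put $k_m=K_{jm}/\mu\in[1,2]$. Along the offending trajectories,
\begin{equation}\label{eq:relation}
\sum_{m\ge1,\,m\ne j}k_m\cos(\theta_j-\theta_m)\,\dot\theta_m=0 .
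\end{equation}
A subsequence converges to a motion of the uncoupled, unloaded pendulums. Its total energy above the minimum is $2K_{01}$, and $\sin\theta_j\equiv0$.

Suppose first that the limit is not constant. Then $\sum_mk_m\sin\theta_m$ is constant. If machine 1 moves on its separatrix, all other machines are at rest, which makes this impossible. Otherwise every moving machine librates. For the slowest one, $\sin\theta_m(t)$ has the sign of a sinusoid of the same period, so its fundamental Fourier coefficient is nonzero. No faster machine contains that frequency, and we again have a contradiction.

Suppose next that the limit is an equilibrium. The velocities $\dot\theta$ solve the variational equation. Normalize them so that $|(\dot\theta,\ddot\theta)(0)|=1$, and pass to the limit. We obtain a nonzero solution of the uncoupled linearized system whose $j$th component vanishes. By \eqref{eq:relation}, its other components satisfy a linear relation with nonzero coefficients. This is impossible, because different machines have different characteristic exponents. Condition 1) follows.

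Finally, the uncoupled, unloaded energy has the form $\sum_iH_i(J_i)$ in action variables, with $H_i'>0$ and $H_i''<0$. It is therefore isoenergetically nondegenerate. Take a closed ball of actions, centered on the critical level, on which every machine librates with positive amplitude. The isoenergetic KAM theorem \cite{akn} states that, under a small analytic perturbation, each nearby energy level retains a set of positive measure of Diophantine Lagrangian tori close to the unperturbed ones. Those on the perturbed critical level lie in $\Gamma$. The functions $p_j$ and $F_j$ have no common zero on the unperturbed tori, and hence none on nearby tori. So these tori are regular.

All these arguments allow the remaining parameters to vary in a small compact neighborhood, which gives the stated uniformity.
\end{proof}

\end{document}
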